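# Exact Maximum Likelihood Rankings for Noisy Bipartite Tournaments

Claude

*Autonomous unpublished manuscript*

## Abstract

Singleton and Booth showed that, under symmetric noise, the maximum likelihood rankings of a bipartite tournament are those given by chain editing, an NP-hard problem. We make their theorem algorithmic and extend it to asymmetric noise. Fix positive rational error rates whose sum is less than 1. We construct a maximum likelihood operator and an algorithm that evaluates it correctly on every tournament. For every true state on $N$ players, the algorithm takes time $N^{O(\log^2N)}$ with high probability over the noise, and quasi-polynomial time in expectation. The operator is monotone, and satisfies duality when the two rates are equal, which proves a conjecture of Singleton and Booth. We also show that an always-correct algorithm typically running in time $N^{o(\log N)}$ would detect planted cliques in such time, at an edge density depending on the rates. When the two sides are well interleaved in skill, an exact estimate can be found with high probability in polynomial time.

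## 1 Introduction

In a bipartite tournament, each player of one kind meets each player of another, as when students answer exam questions. Jiao, Ravi and Gatterbauer [8] proposed ranking both sides by *chain editing*: alter as few results as possible so that the sets of defeated opponents become nested. The main theorem of Singleton and Booth [10] justifies this statistically. If results are determined by hidden skills and then flipped independently with probability $\beta\in(0,\frac12)$, the chain editing operators are precisely the maximum likelihood operators.

Chain editing is NP-hard [3], so this theorem does not tell us how to obtain the rankings. Singleton and Booth regain tractability by dropping minimality, and with it the likelihood guarantee. NP-hardness concerns worst-case inputs, however, whereas the likelihood guarantee concerns inputs drawn from the noise model. We ask how hard the exact rankings are to compute on those inputs.

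For ordinary tournaments, Braverman and Mossel [2] showed that polynomial time suffices with high probability. They use the fact that every optimal ranking places every player within $O(\log N)$ positions of the truth. The bipartite model allows large classes of equally skilled players, so it has no such property. Under a planted clique hypothesis, we show that its complexity is different too.

**Contribution.** Our main result, Theorem 3, gives an always-correct algorithm for a maximum likelihood operator whose expected running time is quasi-polynomial in every state of the world. It applies to all fixed positive rational error rates with sum less than 1, and makes no assumption on ties or on the sizes of the two sides. The operator also settles the conjecture in [10, §4.2] that **chain-min**, **dual** and **mon** can hold together. Theorem 4 shows that always-correct algorithms need time $N^{\Omega(\log N)}$ if planted clique detection does. Theorem 5 gives a polynomial-time algorithm, correct with high probability, for well-interleaved states.

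**Paper outline.** Section 2 recalls the model. Section 3 treats general error rates and the axioms. Section 4 presents the algorithm, and Section 5 considers polynomial time. Sections 6 and 7 discuss earlier work and open questions. The longer proofs are given in full in the appendix.

## 2 Preliminaries

The definitions in this section are from [10].

### 2.1 Tournaments and Operators

A *tournament* is a matrix $K\in\{0,1\}^{A\times B}$, with $K_{ab}=1$ when $a$ defeats $b$. We regard the $m$ rows $A$ and the $n$ columns $B$ as disjoint, and put $V=A\sqcup B$ and $N=m+n$. Two sets of players are *opposite* if one lies in $A$ and the other in $B$. An *$h$-set* is a set of size $h$.

Let $K(a)=\{b:K_{ab}=1\}$ and $K^{-1}(b)=\{a:K_{ab}=1\}$. We call $K$ a *chain tournament* if the sets $K(a)$ are totally ordered by inclusion. Its *natural rankings* place $a$ weakly below $a'$ when $K(a)\subseteq K(a')$, and $b$ weakly below $b'$ when $K^{-1}(b)\supseteq K^{-1}(b')$.

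The *dual* of $K$ is $\overline K=\mathbf 1-K^\top$. Taking duals preserves Hamming distance and the chain property, and exchanges the two natural rankings [10, Appendix A.5].

An *operator* $\varphi$ maps each $K$ to a pair $(\preceq_K,\sqsubseteq_K)$ of total preorders on $A$ and $B$. We use three axioms.

- **chain-min**: $\varphi(K)$ is the pair of natural rankings of a chain tournament nearest to $K$ in Hamming distance.
- **mon**: $K(a)\subseteq K(a')$ implies $a\preceq_K a'$.
- **dual**: $\varphi(\overline K)$ is $\varphi(K)$ with its components exchanged.

We say that **mon** holds *on both sides* if, in addition, $K^{-1}(b)\supseteq K^{-1}(b')$ implies $b\sqsubseteq_K b'$.

### 2.2 The Noise Model

A *state* $\theta$ assigns real skills $x_a$ and $y_b$ to the players, subject to two conditions. If $x_a<x_{a'}$, then some $b$ has $x_a<y_b\le x_{a'}$. If $y_b<y_{b'}$, then some $a$ has $y_b\le x_a<y_{b'}$. The noiseless tournament $K_\theta$ has a 1 exactly where $x_a\ge y_b$.

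**Fact** ([10, §3.2 and Appendix A.2]). *The tournaments $K_\theta$ are exactly the chain tournaments. The natural rankings of $K_\theta$ are the rankings by skill.*

Given $\alpha=(\alpha_+,\alpha_-)$, the distribution $P_\alpha(\cdot\mid\theta)$ independently flips each 0 of $K_\theta$ with probability $\alpha_+$ and each 1 with probability $\alpha_-$. A *maximum likelihood operator* ranks each $K$ by the skills of some state maximising $P_\alpha(K\mid\theta)$.

We call $\alpha$ *admissible* if $\alpha_+,\alpha_->0$ and $\alpha_++\alpha_-<1$. From now on $\alpha$ is fixed and admissible. In algorithmic statements it is rational, and implicit constants may depend on it.

## 3 Ranking via Weighted Chain Editing

### 3.1 A Maximum Likelihood Characterisation

A direct calculation identifies the objective for unequal rates. Put
$$u=\ln\frac{1-\alpha_-}{\alpha_+}>0,\qquad v=\ln\frac{1-\alpha_+}{\alpha_-}>0,\qquad \tau=\frac v{u+v}.$$
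The numbers $(1-\alpha_+)v-\alpha_+u$ and $(1-\alpha_-)u-\alpha_-v$ are Kullback–Leibler divergences between distinct Bernoulli distributions. Both are therefore positive, which gives $\alpha_+<\tau<1-\alpha_-$. Moreover, $\tau=\frac12$ iff $\alpha_+(1-\alpha_+)=\alpha_-(1-\alpha_-)$, that is, iff $\alpha_+=\alpha_-$.

Let $d_\tau(K,K')$ be the cost of turning $K$ into $K'$ when changing a 0 costs $\tau$ and changing a 1 costs $1-\tau$.

**Theorem 1.** *An operator is a maximum likelihood operator for an admissible $\alpha$ iff it maps every $K$ to the natural rankings of a chain tournament $K'$ minimising $d_\tau(K,K')$.*

*Proof.* Changing $[K_\theta]_{ab}$ from 0 to 1 adds $u$ to the log-likelihood if $K_{ab}=1$, and subtracts $v$ otherwise. Hence, for constants $c_K$ and $c'_K$ depending only on $K$,
$$\ln P_\alpha(K\mid\theta)=c_K+(u+v)\sum_{a,b}[K_\theta]_{ab}(K_{ab}-\tau)=c'_K-(u+v)\,d_\tau(K,K_\theta).$$
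Now apply the Fact. ∎

The case $\alpha_+=\alpha_-$ is the theorem of Singleton and Booth.

### 3.2 Optimal Orders

A linear order $\sigma$ of $V$, listed from weakest to strongest, defines a chain tournament $K^\sigma$ with $K^\sigma_{ab}=1$ iff $b<_\sigma a$. Every chain tournament arises in this way. Indeed, sorting by skill, with columns first in case of ties, gives an order $\pi$ with $K^\pi=K_\theta$. We call $\pi$ a *true order*. We write $S<_\sigma T$ if every member of $S$ precedes every member of $T$.

Fix $\gamma>0$ with $1/\gamma$ an integer and
$$4\gamma\le\min\{\tau-\alpha_+,\ 1-\alpha_--\tau\}.$$
In particular $\gamma\le\frac18$. We perturb $\tau$ to break ties. Among the fractions with denominator at most $\max\{mn,1/\gamma\}$, take the consecutive pair $f<\tau\le f'$, and let $\rho=(f+f')/2$. Then $|\rho-\tau|\le\gamma$. For rational $\alpha$ we can compute $\rho$ in polynomial time, since testing $i/j<\tau$ amounts to comparing the rationals $e^{iu}$ and $e^{(j-i)v}$.

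Define
$$w(a,b)=K_{ab}-\rho,\qquad w(b,a)=-w(a,b),$$
and let $w=0$ on pairs from the same side. Thus $|w|\le1$. We extend $w$ by summation to sets of pairs, and write $w(S,T)=w(S\times T)$. The *score* of $\sigma$ is $\sum_{b<_\sigma a}w(a,b)$, and $\sigma$ is *optimal* if its score is maximal. We will repeatedly use the following rule:

> Reversing a pair $x<_\sigma y$ adds $w(x,y)$ to the score.

**Lemma 1.** *If $\sigma$ is optimal, then $K^\sigma$ minimises $d_\tau(K,\cdot)$ among chain tournaments. Also, $w(x,T)\ne0$ whenever $T$ is a non-empty set opposite to $\{x\}$.*

*Proof.* Suppose that $K^{\sigma'}$ is strictly closer to $K$. The saving has the form $i-\tau j>0$, where $i,j$ are integers, $|j|\le mn$, and the score of $\sigma'$ minus that of $\sigma$ is $i-\rho j$. By the choice of $\rho$, this is also positive, a contradiction. The second claim holds because $\rho|T|$ is not an integer. ∎

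### 3.3 Axiom Compatibility

**Lemma 2.** *An operator that returns the natural rankings of $K^\sigma$, for an optimal $\sigma$, satisfies **mon** on both sides.*

*Proof.* Suppose that $K(a)\subseteq K(a')$ but $a'$ is ranked strictly below $a$. Then $a'<_\sigma a$, and the set $D$ of columns between them is non-empty. Neither moving $a$ below $D$ nor moving $a'$ above $D$ increases the score. Hence
$$0\le w(a,D)\le w(a',D)\le0,$$
contradicting Lemma 1. The argument for columns is the same, since $K^{-1}(b)\supseteq K^{-1}(b')$ means $w(b,\cdot)\le w(b',\cdot)$. ∎

**Theorem 2.** *There is an operator satisfying **chain-min**, **dual** and **mon** on both sides. If $\alpha$ is admissible and $\alpha_+\ne\alpha_-$, then no maximum likelihood operator satisfies **dual**.*

*Proof.* Take equal rates and an operator $\psi$ as in Lemma 2. Exactly one of $K$ and $\overline K$ has top-left entry 1. Define
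$$\varphi(K)=\begin{cases}\psi(K),&K_{11}=1,\\ \psi(\overline K)\text{ with its components exchanged},&K_{11}=0.\end{cases}\tag{1}$$
Then **dual** holds by construction. The operator $\psi$ satisfies **chain-min** and two-sided **mon** by Lemmas 1 and 2, and both properties survive taking duals.

Now let $\tau\neq\frac12$, and let $K$ be the $2\times2$ identity matrix. If $\tau<\frac12$, every nearest chain tournament adds a single 1, and its two natural rankings are the same strict order on $\{1,2\}$. If $\tau>\frac12$, it removes a single 1, and the rankings are opposite strict orders. Since $\overline K$ is $K$ with its columns swapped, the two rankings agree for exactly one of $K$ and $\overline K$. This violates **dual**. ∎

## 4 Computing the Rankings

We find an optimal order in three steps. First we limit how far it can disagree with the truth. Next we show that its relevant prefixes have short descriptions, which permits dynamic programming. Finally we certify, without knowing the truth, that these descriptions suffice.

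### 4.1 Regularity and Crossings

The algorithm needs only one property of the noise.

**Definition 1.** A tournament is *$h$-regular* for an order $\pi$ if $w(S,T)\ge2\gamma h^2$ for all opposite $h$-sets with $T<_\pi S$. A set $U\subseteq V$ is *$h$-clean* if $w(S,T)\ge\gamma h^2$ for all opposite $h$-sets $S\subseteq U$ and $T\subseteq V\setminus U$.

By averaging, regularity gives $w(S,T)\ge2\gamma|S||T|$ for all opposite sets $T<_\pi S$ of size at least $h$. It also makes every suffix of $\pi$ an $h$-clean set. Put $h_0=\lceil2\gamma^{-2}\ln N\rceil$.

**Lemma 3.** *Let $K\sim P_\alpha(\cdot\mid\theta)$ and $h\ge h_0$. Then $K$ is $h$-regular for a given true order with probability at least $1-e^{-\gamma^2h^2}$.*

*Proof.* For opposite $h$-sets $T<_\pi S$, the sum $w(S,T)$ has $h^2$ independent terms. Each has mean at least $3\gamma$ and ranges over an interval of length 1. By Hoeffding's inequality [7] and a union bound, regularity fails with probability at most $N^{2h}e^{-2\gamma^2h^2}\le e^{-\gamma^2h^2}$. ∎

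The central step is the following deterministic statement. Set
$$L(h)=\frac{33}\gamma\left\lceil\frac{16h\ln N}\gamma\right\rceil=O(h\log N).$$

**Lemma 4.** *Let $U$ be $h$-clean and let $\sigma$ be optimal. There are no opposite $L(h)$-sets $S\subseteq U$ and $T\subseteq V\setminus U$ with $S<_\sigma T$.*

One would like to prove this by moving all of $U$ above its complement. That move can lower the score, because a few misplaced players may profit from errors against very many opponents. The proof selects a different move that leaves those few players alone.

### 4.2 Rigid Tournaments

**Definition 2.** A tournament is *$\ell$-rigid* if, for every optimal $\sigma$, all opposite $\ell$-sets $S<_\sigma T$ satisfy $w(S,T)<0$.

**Lemma 5.** *Given $\ell$ and an $\ell$-rigid tournament, an optimal order can be found in time $N^{O(\ell)}$.*

Rigidity refers to the orders we are trying to find. Lemma 4 nevertheless lets us certify it, by exhibiting enough clean sets.

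**Lemma 6.** *For every $h\ge1$ there are an explicit integer $\ell=O(h\log N)$ and a deterministic test, running in time $N^{O(\ell)}$, such that:*

1. *every tournament passing the test is $\ell$-rigid;*
2. *every tournament that is $h$-regular for some order passes the test.*

### 4.3 The Algorithm

We can now prove our main result.

**Theorem 3.** *Fix rational $\alpha_+,\alpha_->0$ with $\alpha_++\alpha_-<1$. There are a maximum likelihood operator $\varphi$ for $\alpha$ and a deterministic algorithm evaluating $\varphi$ on every tournament, with the following properties.*

1. *The operator satisfies **mon** on both sides. If $\alpha_+=\alpha_-$, it also satisfies **chain-min** and **dual**.*
2. *For all $m,n$ and every $m\times n$ state $\theta$, the running time on $K\sim P_\alpha(\cdot\mid\theta)$ is $N^{O(\log^2N)}$ with probability at least $1-N^{-\ln N}$. Its expectation is $N^{O(\log^3N)}$.*

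*Proof.* Run the test of Lemma 6 for $h=1,2,3,\dots$ until it passes. This must happen, since regularity is vacuous for $h>\min\{m,n\}$. Then use Lemma 5 to find an optimal $\sigma$, and return the natural rankings of $K^\sigma$. For equal rates, combine this procedure with rule (1). Theorem 1, Lemmas 1 and 2, and the proof of Theorem 2 show that the result is a maximum likelihood operator with property 1.

On an $h$-regular tournament the procedure takes time at most $\exp(Ch\ln^2N)$, for a constant $C$. By Lemma 3 it takes time at most $\exp(Ch_0\ln^2N)=N^{O(\log^2N)}$, except with probability $e^{-\gamma^2h_0^2}\le\frac12N^{-\ln N}$. Its expected time is at most
$$e^{Ch_0\ln^2N}+\sum_{h\ge h_0}e^{C(h+1)\ln^2N-\gamma^2h^2}=e^{O(\ln^4N)}.$$
For equal rates, $\overline K$ is a sample from the same model with noiseless tournament $\overline{K_\theta}$. Rule (1) therefore at most doubles the bounds on the failure probability and the expectation. ∎

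The running time analysis uses the noise only through regularity. It remains valid if each match has its own independent error probability, bounded by the corresponding rate in $\alpha$. The output still minimises $d_\tau$ exactly, although it need not maximise the likelihood in that larger model.

## 5 When Is Polynomial Time Possible?

### 5.1 A Hard State

The *planted clique problem at density $p$* asks us to distinguish the random graph $G(N,p)$ from the same graph with a clique added on $\lceil N^\delta\rceil$ uniformly chosen vertices. The error probability must be at most $\frac13$ in each case. The Strongish Planted Clique Hypothesis [9] says that, for $p=\frac12$ and some $\delta\in(0,\frac12)$, this cannot be done in time $N^{o(\log N)}$.

Let $\theta_0$ be the $n\times n$ state with all $x_a=0$ and all $y_b=1$.

**Theorem 4.** *Fix a rational admissible $\alpha$ and a rational $p\in[\alpha_+,\alpha_+/\tau)$. Suppose an algorithm evaluates a maximum likelihood operator correctly on every tournament, and halts within $t(N)$ steps with probability at least $\frac34$ under $P_\alpha(\cdot\mid\theta_0)$. Then, for every $\delta\in(0,\frac12)$, the planted clique problem at density $p$ can be solved in time polynomial in $N$ and $t(N)$.*

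For equal rates $\beta$, the permitted densities are $\beta\le p<2\beta$. So for rational $\beta\in(\frac14,\frac12)$, the hypothesis of [9] rules out replacing $N^{O(\log^2N)}$ by $N^{o(\log N)}$ in Theorem 3, even with all the axioms other than **chain-min** dropped. For other rates, the same conclusion follows from the analogous hypothesis at density $\alpha_+$.

### 5.2 Well-interleaved States

The state $\theta_0$ separates the two sides completely. We now consider states in which they are evenly spread.

**Definition 3.** A state is *$\kappa$-mixed* if it has a true order in which every interval of at least $\kappa^{-1}\ln N$ players draws at least a $\kappa$ fraction of its members from each side.

For example, suppose at most $q$ players on either side share a skill level. Then any $q+1$ consecutive players include both sides, so the state is $\frac1{4(q+1)}$-mixed. For mixed states, the insertion scheme of Braverman and Mossel [2] can be adapted.

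**Theorem 5.** *Fix $\kappa>0$ and a rational admissible $\alpha$. There is a randomised polynomial-time algorithm which, for every $\kappa$-mixed state $\theta$ and $K\sim P_\alpha(\cdot\mid\theta)$, returns maximum likelihood rankings of $K$ with probability at least $1-1/N$.*

Unlike the algorithm of Theorem 3, this one does not certify its answer.

## 6 Related Work

**On chain editing.** Drange et al. [3] proved NP-hardness and gave an algorithm taking time $2^{O(\sqrt k\log k)}+\mathrm{poly}(N)$ for $k$ edits. That bound is useful when there are few errors, whereas our model flips a constant fraction of the results. Chain editing is equivalent to feedback arc set in bipartite tournaments, for which van Zuylen [11] gave a 4-approximation. Neither result yields exact rankings in quasi-polynomial time in the noise model.

**On ranking from noisy comparisons.** The closest algorithmic work is [2], which assumes a strict true order and a comparison between every two players. We take from it the overall plan of proving closeness to the truth and then applying dynamic programming, as well as the algorithmic scheme of Theorem 5. Graf, Carpentier and Verzelen [6] estimate level sets of permuted bi-isotonic matrices in polynomial time, with minimax error up to logarithmic factors. In our terms, their target is an approximation of $K_\theta$. Ours is an exact maximiser of the likelihood, as **chain-min** requires.

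**On techniques.** Classifying vertices by a vote against a small guessed set is the exhaustive sampling idea of Arora, Karger and Karpinski [1]. Dynamic programming over an enumerated family of cuts was used by Fomin and Pilipczuk [5]. Combining a certificate with a rarely needed slower search is familiar from expected-time algorithms such as those of Dyer and Frieze [4].

## 7 Conclusion

**Summary.** For fixed rational admissible rates, maximum likelihood rankings of a noisy bipartite tournament can be computed exactly in expected quasi-polynomial time, whatever the true state. They can be chosen to satisfy monotonicity, and also duality precisely when the rates are equal. Under the planted clique hypotheses of Section 5.1, no always-correct algorithm achieves polynomial time in every state.

**Limitations and future work.** A gap remains between the exponent $O(\log^2N)$ and the conditional lower bound of order $\log N$. Our constants are large, so the algorithm is not intended for practical use. Theorem 4 says nothing about algorithms that may return a wrong answer. Finally, our proofs need both error rates to be positive, and so leave chain completion and chain deletion open.

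## References

1. S. Arora, D. Karger and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. Syst. Sci.* 58, 1999.
2. M. Braverman and E. Mossel. Noisy sorting without resampling. *SODA*, 2008. arXiv:0707.1051.
3. P. G. Drange, M. S. Dregi, D. Lokshtanov and B. D. Sullivan. On the threshold of intractability. *ESA*, 2015. arXiv:1505.00612.
4. M. E. Dyer and A. M. Frieze. The solution of some random NP-hard problems in polynomial expected time. *J. Algorithms* 10, 1989.
5. F. V. Fomin and M. Pilipczuk. Subexponential parameterized algorithm for computing the cutwidth of a semi-complete digraph. *ESA*, 2013.
6. M. Graf, A. Carpentier and N. Verzelen. Optimal level set estimation for non-parametric tournament and crowdsourcing problems. arXiv:2408.15356, 2024.
7. W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.
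8. Y. Jiao, R. Ravi and W. Gatterbauer. Algorithms for automatic ranking of participants and tasks in an anonymized contest. *WALCOM*, 2017. arXiv:1612.04794.
9. P. Manurangsi, A. Rubinstein and T. Schramm. The Strongish Planted Clique Hypothesis and its consequences. *ITCS*, 2021. arXiv:2011.05555.
10. J. Singleton and R. Booth. Rankings for bipartite tournaments via chain editing. *AAMAS*, 2021, 1236–1244. arXiv:2101.02476.
11. A. van Zuylen. Linear programming based approximation algorithms for feedback set problems in bipartite tournaments. *TAMC*, 2009.

## A Proofs

To *lift* a set $H$ in an order $\sigma$ is to place $H$ after its complement, keeping the order within each part. This reverses exactly the pairs $x<_\sigma y$ with $x\in H$ and $y\notin H$.

### A.1 Proof of Lemma 4

For an order $\sigma$ and opposite sets $S,T$, define the *staircase*
$$F(S,T)=\{(x,y)\in S\times T:x<_\sigma y\}.$$
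Let $\Delta(F)$ be the largest number of pairs of $F$ containing one player. If $F$ is non-empty, this maximum is attained by the first member of $S$ or the last member of $T$.

**Lemma 7.** *Let $U$ be $h$-clean, and let $S\subseteq U$ and $T\subseteq V\setminus U$ be opposite. In any order, $F=F(S,T)$ satisfies*
$$w(F)\ge\gamma|F|-4h\Delta(F).$$

*Proof.* List $S$ in increasing order and $T$ in decreasing order. Then $F$ is a Young diagram inside a square of side $\Delta=\Delta(F)$. Cover it with a grid of $h\times h$ tiles. Each tile contained in $F$ has weight at least $\gamma h^2$.

If a cell $(i,j)\in F$ lies in no such tile, then $(i+h,j+h)\notin F$. Each diagonal therefore contains at most $h$ of these cells, and there are at most $2h\Delta$ in all. Hence $w(F)\ge\gamma(|F|-2h\Delta)-2h\Delta$. ∎

Call $F$ *thick* if $\Delta(F)\le\gamma|F|/(8h)$. The empty staircase is thick. In the setting of Lemma 7, a thick staircase has
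$$w(F)\ge\gamma|F|/2.\tag{2}$$
If $F$ is not thick, deleting the first member of $S$ or the last member of $T$, whichever attains $\Delta(F)$, multiplies $|F|$ by less than $1-\gamma/(8h)$. Call this a *peeling step*. Since $|F|<N^2$, at most
$$\Lambda=\lceil16h\gamma^{-1}\ln N\rceil$$
peeling steps can occur, even if other deletions are made between them.

*Proof of Lemma 4.* Put $q=11/\gamma$, so that $L(h)=3q\Lambda$. Suppose that $S$ and $T$ exist. The argument is symmetric in the two sides, so assume $S\subseteq A$ and $T\subseteq B$. All positions below refer to $\sigma$. Fix a gap $g$ with $S$ before it and $T$ after it. Write $A^+=A\cap U$ and $A^-=A\setminus U$, and define $B^+$ and $B^-$ likewise. We construct a lift that increases the score.

**Step 1: reserving players.** Process the first $\Lambda$ members of $B^+$ after $g$. Each reserves the $q$ nearest members of $B^-$ that follow it and are not yet reserved. Likewise, each of the last $\Lambda$ members of $A^-$ before $g$ reserves the $q$ nearest members of $A^+$ that precede it and are not yet reserved. Whenever too few players are available, take all that are. At most $q\Lambda$ players are reserved on each side.

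**Step 2: choosing an interval.** Start with $F(A^+,B^-)$. Delete the first remaining row if it is reserved, and delete the last remaining column if it is reserved. If neither is reserved and the staircase is not thick, perform a peeling step. Repeat until no rule applies.

Each side loses at most $(q+1)\Lambda$ players, so at least $q\Lambda$ members of each of $S$ and $T$ remain. Let $I$ be the interval of $\sigma$ from the first remaining row to the last remaining column. Its endpoints are unreserved, and
$$F_1=F(A^+\cap I,\ B^-\cap I)$$
is thick, with $|F_1|\ge q^2\Lambda^2$.

**Step 3: choosing the lift.** Peel $F(B^+\cap I,A^-\cap I)$ until it becomes a thick staircase $F_2$. This deletes an initial segment $D_B$ of $B^+\cap I$ and a final segment $D_A$ of $A^-\cap I$, each of size at most $\Lambda$. Lift the set
$$H=\{\text{players after }I\}\ \cup\ \big((U\cap I)\setminus D_B\big)\ \cup\ D_A.$$
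Every reversed pair lies within $I$. The reversed pairs with players on opposite sides form the disjoint union of $F_1$, $F_2$ and
$$E_1=F(A^+\cap I,D_B),\qquad E_2=F(D_A,B^-\cap I),\qquad E_3=F(D_A,D_B).$$

**Step 4: bounding the extra pairs.** For a column $y$, let $e(y)$ count the members of $A^+\cap I$ before $y$. The function $e$ is non-decreasing along $\sigma$, and
$$|F_1|=\sum_{y\in B^-\cap I}e(y),\qquad |E_1|=\sum_{y\in D_B}e(y).$$

At most $\Lambda$ members of $D_B$ precede $g$, while at least $q\Lambda$ members of $B^-\cap I$ follow $g$. The former therefore contribute at most $|F_1|/q$ to $|E_1|$.

Any $y\in D_B$ after $g$ is among the first $\Lambda$ members of $B^+$ after $g$, so it was processed in Step 1. The right endpoint of $I$ is an unreserved member of $B^-$ following $y$. Hence $y$ reserved a full set of $q$ columns, all inside $I$. Each of them has $e$-value at least $e(y)$, and different players reserve disjoint sets. These $y$ also contribute at most $|F_1|/q$ in total.

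Thus $|E_1|\le2|F_1|/q$. The mirror argument, using the reserved rows, gives $|E_2|\le2|F_1|/q$. Finally $|E_3|\le\Lambda^2\le|F_1|/q$. Applying (2) to $F_1$ and $F_2$, we find that the lift increases the score by at least
$$\left(\frac\gamma2-\frac5q\right)|F_1|>0.$$
This contradicts optimality. ∎

### A.2 Proof of Lemma 5

A *block* of an order is a maximal interval of players from one side. A *block prefix* is a union of initial blocks, possibly empty.

**Lemma 8.** *Given a family $\mathcal X$ of subsets of $V$ that contains every block prefix of some optimal order, an optimal order can be found in time polynomial in $N$ and $|\mathcal X|$.*

*Proof.* For $X\subsetneq Y$ in $\mathcal X$ with $Y\setminus X$ on a single side, draw an arc from $X$ to $Y$ of weight $w((Y\setminus X)\cap A,X)$. The resulting digraph is acyclic. Listing the successive differences along a path from $\emptyset$ to $V$ gives an order whose score is the weight of the path. Some such path has the optimal score, so a heaviest path gives an optimal order. ∎

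*Proof of Lemma 5.* Let $\sigma$ be optimal and let $X$ be a block prefix. We describe $X\cap B$ using $O(\ell)$ players. Rigidity has the following consequence for every $\ell$-set $W$ of rows:

> (∗) Fewer than $\ell$ columns after $W$ have $w(b,W)<0$, and fewer than $\ell$ columns before $W$ have $w(b,W)>0$.

Let $W^-$ consist of the last $\ell$ rows in $X$, and $W^+$ of the first $\ell$ rows outside $X$. In either case take all such rows if there are fewer. List $W^-\cup W^+$ in the order $\sigma$ as $a_1,\dots,a_r$. Put $j_0=|W^-|$ if $X$ ends with a block of columns, and $j_0=|W^-|-1$ otherwise.

For each column $b$, guess whether $b\in X$ by the first applicable rule.

1. If $|W^-|=\ell$ and $w(b,W^-)<0$, guess $b\in X$.
2. If $|W^+|=\ell$ and $w(b,W^+)>0$, guess $b\notin X$.
3. Otherwise, find the $j\in\{0,\dots,r\}$ maximising $f_b(j)=w(b,\{a_1,\dots,a_j\})$, and guess $b\in X$ iff $j\le j_0$.

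The maximiser in rule 3 is unique by Lemma 1. By (∗), each of the first two rules makes fewer than $\ell$ mistakes.

Consider the columns that reach rule 3. If such a column precedes a row of $X\setminus W^-$, then $|W^-|=\ell$, the column precedes $W^-$, and $w(b,W^-)>0$. By (∗), there are fewer than $\ell$ of these. Similarly, fewer than $\ell$ follow a row outside $X\cup W^+$.

Let $b$ be any other column reaching rule 3, and let $j$ be the number of rows $a_i$ before it. We can move $b$ to any other position $j'\in\{0,\dots,r\}$ among the $a_i$ without passing any other row. This changes the score by $f_b(j')-f_b(j)$, so $j$ maximises $f_b$. Since $X$ is a block prefix, $b\in X$ iff $j\le j_0$. The guess is therefore correct.

Thus $X\cap B$ can be recovered from $K$, the two lists $W^\pm$, the number $j_0$, and a set of at most $4\ell$ corrections. Exchanging the sides gives a similar description of $X\cap A$. Enumerating all descriptions produces a family of $N^{O(\ell)}$ sets to which Lemma 8 applies. ∎

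### A.3 Proof of Lemma 6

For $h$-sets $P\subseteq A$ and $Q\subseteq B$, define the *pivot set*
$$U(P,Q)=\{b\in B:w(b,P)>0\}\cup\{a\in A:w(a,Q)>0\}.$$
There are at most $N^{2h}$ pivot sets. Put $h'=16h/\gamma$.

**Lemma 9.** *Let $K$ be $h$-regular for $\pi$, and let $T<_\pi S$ be opposite sets of size at least $h$. Then some $h'$-clean pivot set $U$ satisfies $|S\setminus U|\le8h$ and $|T\cap U|\le8h$.*

*Proof.* By symmetry assume $S\subseteq A$. All positions refer to $\pi$. Fix a gap between $T$ and $S$. Let $J^+$ be the shortest interval starting at this gap that contains $h$ rows. Let $J^-$ be the shortest interval ending at it that contains $h$ columns. Choose an interval $J$ and a set $E_0$ by the first applicable case.

- If $J^+$ contains at least $h$ columns, take $J=J^+$ and $E_0=J\cap A$.
- If $J^-$ contains at least $h$ rows, take $J=J^-$ and $E_0=J\cap B$.
- Otherwise take $J=E_0=J^-\cup J^+$.

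In each case $|E_0|\le4h$, and $J\setminus E_0$ lies on one side and avoids $S\cup T$. Also, $J$ contains $h$-sets $P\subseteq A$ and $Q\subseteq B$. Let $U=U(P,Q)$.

By regularity, fewer than $h$ columns after $J$ lie outside $U$, and fewer than $h$ columns before $J$ lie in $U$. The same holds for rows. Adding these exceptions to $E_0$ gives a set $E$ with $|E|\le8h$. The set $S\setminus E$ follows $J$, so it lies in $U$. The set $T\setminus E$ precedes $J$, so it avoids $U$.

It remains to show that $U$ is $h'$-clean. Let $x\in U\setminus E$ and $y\notin U\cup E$ be on opposite sides. Then $x$ is in or after $J$, and $y$ is in or before $J$. They are not both in $J$, so $y<_\pi x$.

Now take opposite $h'$-sets $S'\subseteq U$ and $T'\subseteq V\setminus U$. Removing $E$ leaves at least $h$ players in each, and removes at most $8hh'$ pairs. Regularity gives
$$w(S',T')\ge2\gamma(h'^2-8hh')-8hh'\ge2\gamma h'^2-16hh'=\gamma h'^2.\qquad∎$$

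*Proof of Lemma 6.* Put $L=L(h')$, $s=L+8h$ and $\ell=4s/\gamma$. The test checks the following condition by exhaustive search, in time $N^{O(\ell)}$:

> For all opposite $\ell$-sets $S,T$ with $w(S,T)\ge0$, some $h'$-clean pivot set $U$ has $|S\cap U|\ge L$ and $|T\setminus U|\ge L$.

If the test passes, Lemma 4 shows that no optimal $\sigma$ has $S<_\sigma T$ for such a pair. This proves part 1.

For part 2, let $K$ be $h$-regular for $\pi$, and take opposite $\ell$-sets with $w(S,T)\ge0$. Let $S_0$ be the last $s$ members of $S$ in $\pi$, and $T_0$ the first $s$ members of $T$. If $T_0<_\pi S_0$ failed, we would have $S\setminus S_0<_\pi T\setminus T_0$. Since $\ell-s\ge3\ell/4$, regularity would then give
$$w(S,T)\le-2\gamma(\ell-s)^2+2s\ell\le-\tfrac98\gamma\ell^2+\tfrac12\gamma\ell^2<0.$$
So $T_0<_\pi S_0$, and Lemma 9 applied to these two sets supplies the required $U$. ∎

### A.4 Proof of Theorem 4

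In this proof only, define $w$, scores and optimality with $\tau$ in place of $\rho$. The proofs of Lemmas 3 and 4 are unchanged.

Maximum likelihood rankings yield an optimal order in polynomial time. List the rows consistently with their ranking, and put each column independently in its best position among them. The chain tournament underlying the rankings corresponds to one choice of these positions, so the resulting order is optimal.

Given a graph, discard one vertex if necessary and split the vertices into fixed halves $A$ and $B$. Keep each edge between the halves independently with probability $\alpha_+/p$, and let $K$ be the resulting matrix. Run the assumed algorithm for $t(N)$ steps, and compute an optimal order $\sigma$ if it halts. Put $L=L(h_0)=O(\log^2N)$. Answer "no clique" iff the algorithm halts and $\sigma$ has no $L$-set of columns preceding an $L$-set of rows.

**Without a planted clique.** Here $K\sim P_\alpha(\cdot\mid\theta_0)$. By Lemma 3, the set $B$ is $h_0$-clean with probability $1-o(1)$. By Lemma 4, we answer "no clique" with probability at least $\frac34-o(1)$.

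**With a planted clique.** Put $k=\lfloor N^\delta/3\rfloor$ and $c=(\alpha_+/p-\tau)/2>0$. By Hoeffding's inequalities, with probability $1-o(1)$ the clique contains $k$-sets $S\subseteq A$ and $T\subseteq B$ with $w(S,T)\ge ck^2$.

Suppose that this happens and we answer "no clique". Take the gap just after the $L$-th column of $\sigma$. It has $L$ columns before it and fewer than $L$ rows after it. Let $S'$ be the part of $S$ before the gap, and $T'$ the part of $T$ after it. Then $w(S',T')\ge ck^2-2Lk$.

Move both sets to the gap, placing $T'$ before $S'$. This reverses $S'\times T'$ and at most $2Lk$ other row–column pairs. The score rises by at least $ck^2-4Lk$, which is positive for large $N$. This contradicts optimality, so in the planted case we err with probability $o(1)$. ∎

### A.5 Proof of Theorem 5

Let $\pi$ witness that $\theta$ is $\kappa$-mixed. Reveal the players in a uniformly random sequence, and let $V_s$ be the first $s$ of them. Keep the same weights $w$ on every $V_s$. Put $h=\lceil C\ln N\rceil$, where $C$ is sufficiently large in terms of $\alpha$ and $\kappa$, and put $c=\gamma\kappa/2$.

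**Three events.** With probability at least $1-1/N$, the following hold for every $s$.

1. $K$ is $h$-regular for $\pi$.
2. Every $\pi$-interval of $V_s$ with at least $h$ players draws at least a $\kappa/4$ fraction from each side.
3. Let $x\in V_s$ and let $J$ be a $\pi$-interval of $V_s$. If $J<_\pi x$, then $w(x,J)\ge c|J|-2h$. If $x<_\pi J$, then $w(J,x)\ge c|J|-2h$.

The first event is covered by Lemma 3. For the second, fix an interval $J$ of $V$, put $\mu=s|J|/N$, and apply Chernoff bounds for sampling without replacement [7]. If $\mu<h/2$, then $|J\cap V_s|<h$. If $\mu\ge h/2$, then Definition 3 applies to $J$, and $J\cap V_s$ has at most $2\mu$ players, including at least $\kappa\mu/2$ from each side. Each assertion fails with probability $e^{-\Omega(\kappa h)}$.

The third event is immediate for $|J|<h$. For longer intervals, condition on a sequence satisfying the second event. The sum then has at least $\kappa|J|/4$ independent terms of mean at least $3\gamma$. By Hoeffding's inequality it is at least $c|J|$, except with probability $e^{-\gamma^2\kappa h/2}$. A union bound over $O(N^4)$ choices proves the claim. Assume from now on that all three events hold.

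**Inserting a player.** Fix $x\in V_s$ and an order of $V_s\setminus\{x\}$. Let $X_j$ be its prefix of size $j$, and let $Y_j$ be the corresponding prefix of $\pi$. Suppose $|X_j\triangle Y_j|\le E$ for all $j$. Inserting $x$ after $X_j$ gives score $w(x,X_j)$ plus a constant. If $j^*$ players of $V_s$ precede $x$ in $\pi$, the third event gives
$$w(x,X_{j^*})-w(x,X_j)\ge c|j-j^*|-2h-2E.$$
So every best insertion position satisfies
$$|j-j^*|\le2(h+E)/c.\tag{3}$$

**Optimal orders are close to $\pi$.** Let $\sigma$ be optimal on $V_s$. Now write $X_j$ and $Y_j$ for the prefixes of $\sigma$ and $\pi$ on $V_s$, and put $D=\max_j|X_j\setminus Y_j|$. After any one player is deleted, corresponding prefixes differ in at most $2D+4$ members. Every player occupies a best position in $\sigma$. By (3), its ranks in $\sigma$ and $\pi$ therefore differ by at most
$$R=2(h+2D+4)/c.$$

We claim that $D=O(h)$. Suppose $D>h$, let $j$ attain the maximum, and put $d=\lfloor D/2\rfloor$. At least $d$ members of $X_j$ have $\pi$-rank above $j+d$. Let $S$ consist of at least $d/2$ of them from a single side. Likewise, choose a set $T$ of at least $d/2$ players from a single side, lying outside $X_j$ and having $\pi$-rank at most $j-d$.

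If $S$ and $T$ are on the same side, consider the players with $\pi$-rank in $(j-d,j+d]$. By the second event, at least $\kappa d/2$ of them are on the other side. If at least half of those lie in $X_j$, use them in place of $S$. Otherwise use the ones outside $X_j$ in place of $T$. In every case we obtain opposite sets of size at least $\kappa d/4$ with $S<_\sigma T$ and $T<_\pi S$.

Lift a suffix of $\pi$ that contains $S$ and avoids $T$. The reversed row–column pairs form two staircases, one of which contains $S\times T$. The members of a reversed pair have $\pi$-ranks at most $2R$ apart, so both staircases have $\Delta\le2R$. Lemma 7 and optimality give
$$\gamma(\kappa d/4)^2\le16hR.$$
Thus $D^2=O(h(D+h))$, which proves the claim. It follows that $R=O(h)$ as well.

**The algorithm.** Given an optimal order of $V_{s-1}$, insert the next player in a best position. By the claim and (3), every player is then within $O(h)$ places of its $\pi$-rank in $V_s$. The same is true in every optimal order of $V_s$. So the two orders differ by at most $R'=O(h)$ places for each player, where $R'$ can be fixed in advance from $\alpha$, $\kappa$ and $N$.

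An optimal prefix of size $j$ therefore contains the first $j-R'$ players of the current order, and is contained in the first $j+R'$. There are at most $(N+1)4^{R'}=N^{O(1)}$ such sets. Lemma 8 now finds an optimal order of $V_s$ in polynomial time. After $N$ rounds, Lemma 1 and Theorem 1 give maximum likelihood rankings of $K$. The same time bound holds when the three events fail, in which case the output may be suboptimal. ∎
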